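# A Sharp Ramping Threshold for the Exact Coordination of a Generator with Lossy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Distributed algorithms for coordinating generators and lossy storage often solve a convex relaxation that allows simultaneous charging and discharging. We ask how fast the load may change before this approach fails. The setting is a single bus, with time-invariant, strictly convex, increasing quadratic costs, a load within the generators' range, and equal initial and final stored energy. If no change of the load exceeds any generator's ramping limit, the relaxation is exact for any number of storage devices, provided that there is one generator or that no ramping limit applies in the first period. If the load may change faster by any fixed factor, exact coordination is NP-hard for one generator and one battery. More precisely, for every rational round-trip efficiency below one and every such rational cost, we construct a fixed pair of devices and a finite set of load levels for which optimal scheduling is NP-hard. The only input is the sequence of load levels.

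***Note to Practitioners*—**The first result gives a test that needs only the load forecast and the generator data. When the test fails, the output of a convex solver should be checked for simultaneous charging and discharging. The second result concerns exact optimality for specially sized devices. It does not rule out good approximate schedules.

***Index Terms*—**Computational complexity, convex relaxation, energy storage, multi-step optimization, ramping constraints.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D_t$ | Load in period $t$. |
| $e_{j,t}$ | Deliverable energy in storage $j$ after period $t$. |
| $N, M, T$ | Numbers of generators, storage devices, and periods. |
| $p_{i,t}$ | Output of generator $i$. |
| $R_i^+, R_i^-$ | Upward and downward ramping limits. |
| $s_{j,t}$ | Power drawn by storage $j$, positive when charging. |
| $\eta_j$ | Round-trip efficiency of storage $j$. |
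| $\theta$ | Ratio of load ramps to generator ramping limits. |

## I. INTRODUCTION

Conversion losses make the set of power profiles of a battery nonconvex. The usual remedy is to use separate variables for charging and discharging and to let both be positive. The resulting convex problem can be decomposed through prices, but its solution may dissipate energy in a way that the device cannot.

Wu, Yang, Stoorvogel, and Stoustrup [1] base their distributed coordination algorithms on this relaxation. Their Theorem 1 states that it is exact, in the presence of ramping limits, whenever the load lies between the total minimum and maximum generation. This condition is attractive because it can be read from the data. In contrast, the conditions in [2], [3] involve the solution of the relaxed problem, and [4] gives counterexamples to criteria proposed for models with binary variables. For a single storage device, convexity conditions are given in [5], a priori exactness conditions in [6], and a necessary and sufficient condition under given prices in [7].

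On the complexity side, polynomial algorithms are known for a deterministic linear storage model [8] and for lossless battery arbitrage [9]. Hardness is known for stochastic storage [8] and for warehouse problems with complementarity constraints whose prices and bounds are part of the input [10]. These results do not settle the model of [1], where neither the costs nor the device limits vary with time.

This paper determines how far a guarantee of the kind in [1] can go.

- The relaxation is exact when each generator can ramp as fast as the load, if there is one generator or the first period has no ramping limit (Theorem 1).
- For any larger ramp ratio, exactness can fail (Section V). Thus [1, Theorem 1] needs an additional hypothesis.
- No other efficient formulation repairs this failure, unless P = NP. For any larger ramp ratio, exact optimization is NP-hard for one suitably chosen fixed generator, one fixed battery, and finitely many load levels (Theorem 2).

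The last statement is the main result, and we know of no earlier hardness result for this model. The difficulty is that the input contains no prices, no adjustable bounds, and no large numbers. Moreover, lowering the generator's output reduces both the cost and the stored energy, so the trade-off behind a knapsack reduction is absent. We instead construct load patterns under which optimal operation performs arithmetic on the stored energy.

Section II collects the tools, and Section III states the problem. Section IV presents the two theorems, Section V gives small examples, and Section VI concludes. Theorem 2 is proved in Appendix A.

## II. PRELIMINARIES

PARTITION asks, for positive integers $w_1,\dots,w_n$ written in binary, whether $\sum_j\chi_jw_j=0$ for some signs $\chi_j=\pm1$. It is NP-complete [11]. Convex quadratic programs with linear constraints and rational data can be solved exactly in polynomial time [12], and their optimal solutions admit Lagrange multipliers.

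For $0<\eta<1$, define
$$f_\eta(s)=\min\{s,\eta s\}.$$
This function is increasing and concave, so its inverse is convex. The use of this fact for storage models is developed in [5].

## III. PROBLEM FORMULATION

The coordination problem is

$$\mathbf P:\quad\min\ \sum_{t=1}^T\sum_{i=1}^N C_i(p_{i,t})\tag{1a}$$

subject to, for all $i$, $j$, and $t$,

$$\sum_i p_{i,t}-\sum_j s_{j,t}=D_t,\tag{1b}$$
$$-R_i^-\le p_{i,t}-p_{i,t-1}\le R_i^+,\tag{1c}$$
$$p_i^{\min}\le p_{i,t}\le p_i^{\max},\qquad -P_j^-\le s_{j,t}\le P_j^+,\tag{1d}$$
$$e_{j,t}=e_{j,t-1}+f_{\eta_j}(s_{j,t}),\tag{1e}$$
$$e_j^{\min}\le e_{j,t}\le e_j^{\max},\qquad e_{j,T}=e_{j,0}.\tag{1f}$$

This is problem (1) of [1], with stored energy multiplied by the discharging efficiency and divided by the step size. The initial values are given and lie within their limits. The ramping limits and the power ratings $P_j^\pm$ are positive.

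Throughout, $0<\eta_j<1$, and $C_i(p)=a_ip^2+b_ip+c_i$ has $a_i>0$ and is strictly increasing on $[p_i^{\min},p_i^{\max}]$. As in [1], we assume
$$\sum_i p_i^{\min}\le D_t\le\sum_i p_i^{\max}.\tag{2}$$

We speak of a *free start* if (1c) is omitted for $t=1$. Otherwise, put $D_0=\sum_i p_{i,0}$. The *ramp ratio* is the least $\theta\ge0$ such that
$$-\theta R_i^-\le D_t-D_{t-1}\le\theta R_i^+$$
for every generator $i$ and every $t$ at which (1c) is imposed.

### A. Relaxed Problem

Problem $\mathbf P'$ is obtained by writing $s_{j,t}=s_{j,t}^+-s_{j,t}^-$, with $0\le s_{j,t}^\pm\le P_j^\pm$, and replacing (1e) by
$$e_{j,t}=e_{j,t-1}+\eta_js_{j,t}^+-s_{j,t}^-.\tag{3}$$
It is a convex quadratic program. We call it *exact* if all its optimal solutions satisfy $s_{j,t}^+s_{j,t}^-=0$ for all $j,t$. These solutions are then optimal for $\mathbf P$.

## IV. THE RAMPING THRESHOLD

We first identify conditions under which the conclusion of [1, Theorem 1] holds. The underlying reason is that optimally operated storage does not then make a generator ramp beyond its limits.

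***Theorem 1:*** Under the assumptions of Section III, let $\theta\le1$, and suppose that $N=1$ or that the start is free. Then $\mathbf P'$ is feasible and exact for every $M$. In particular, $\mathbf P$ is solvable in polynomial time for rational data.

*Proof:* Form $\mathbf P_0$ from $\mathbf P'$ by replacing the generator constraints with bounds $\underline p_{i,t}\le p_{i,t}\le\overline p_{i,t}$. For a free start, use the bounds in (1d). Otherwise $N=1$, and we use
$$\underline p_{1,t}=\max\{p_1^{\min},p_{1,0}-tR_1^-\},\qquad \overline p_{1,t}=\min\{p_1^{\max},p_{1,0}+tR_1^+\}.$$
Problem $\mathbf P_0$ is a relaxation of $\mathbf P'$. By (2) and $\theta\le1$, it is feasible with idle storage. It suffices to prove that every optimal solution of $\mathbf P_0$ satisfies complementarity and (1c).

*Complementarity.* Let $\lambda_t$ be multipliers of (1b), and set $Z=\{t:\lambda_t\le0\}$. Each $p_{i,t}$ minimizes $C_i(p)-\lambda_tp$ within its bounds. Hence all generators are at their lower bounds on $Z$, and
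$$\sum_j s_{j,t}\le0\qquad(t\in Z).\tag{4}$$

Fix a storage device and suppress its index. Let $\mu_t$ be its multipliers for (3). Within their bounds, $s_t^+$, $s_t^-$, and $e_t$ for $t<T$ minimize, respectively,
$$(\lambda_t-\eta\mu_t)s_t^+,\qquad(\mu_t-\lambda_t)s_t^-,\qquad(\mu_t-\mu_{t+1})e_t.$$
Set $Y=\{t:\mu_t\le0\}$. Then $s_t^+=0$ on $Y\setminus Z$, and $s_t^-=0$ on $Z\setminus Y$. Outside $Y\cup Z$, positivity of both would require $0<\mu_t\le\lambda_t\le\eta\mu_t$, which is impossible.

A maximal interval of $Y$ starts with empty storage, ends with full storage, or is the entire horizon. In each case the energy at its end is at least that at its start. Therefore $\sum_{t\in Y}(\eta s_t^+-s_t^-)\ge0$, and
$$\sum_{t\in Z}s_t\ \ge\ \sum_{t\in Z\cap Y}(s_t^+-s_t^-)\ \ge\ (1-\eta)\sum_{t\in Z\cap Y}s_t^+.$$
Summing over the devices and using (4) gives $s_t^+=0$ on $Z\cap Y$ for every device. Thus complementarity holds, and so does (1e).

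*Ramping.* The constraint at $t=1$, if present, is included in the bounds. Suppose that $p_{i,t+1}-p_{i,t}>R_i^+$ for some $1\le t<T$. The form of the bounds gives $p_{i,t}<\overline p_{i,t}$ and $p_{i,t+1}>\underline p_{i,t+1}$. Since $D_{t+1}-D_t\le R_i^+$, some other device injects less at $t+1$ than at $t$.

If that device is a generator, the start is free and the bounds are constant. Move a small amount of output from it to generator $i$ at $t$, and the same amount back at $t+1$. By strict convexity both costs decrease, a contradiction.

If it is a storage device, then $s_t<s_{t+1}$. It is not full after period $t$, since that would imply $s_t\ge0\ge s_{t+1}$. Raise $e_t$ slightly and keep the other energies fixed. Then $s_t$ rises by $h_1$ and $s_{t+1}$ falls by $h_2$, where $0<h_1\le h_2$ by convexity of $f_\eta^{-1}$. The new powers lie between the old ones, so they are admissible. Restore balance by raising $p_{i,t}$ by $h_1$ and lowering $p_{i,t+1}$ by $h_2$. Since $C_i$ is increasing and strictly convex, the cost decreases, again a contradiction.

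If instead $p_{i,t}-p_{i,t+1}>R_i^-$, then $p_{i,t}>\underline p_{i,t}$ and $p_{i,t+1}<\overline p_{i,t+1}$. The same exchanges apply in the opposite direction, because a storage device with $s_t>s_{t+1}$ is not empty after period $t$. ∎

The main result shows that the constant one cannot be increased, whatever method is used.

***Theorem 2:*** Fix $\theta_0>1$, a rational $\eta\in(0,1)$, rational limits $p^{\min}<p^{\max}$, and a strictly convex rational quadratic cost that is increasing between these limits. Then there exist

- a ramping limit $R^+=R^-$ and an initial output for a generator with this cost and range,
- a battery of efficiency $\eta$, with fixed ratings and initial energy, and
- a finite set $\mathcal D\subset[p^{\min},p^{\max}]$,

all rational, with the following property. Given a load sequence with entries in $\mathcal D$, computing the optimal value or an optimal schedule of $\mathbf P$ for these two devices is NP-hard. This holds even for feasible instances with $\theta\le\theta_0$, with or without a free start. Deciding whether there is a schedule of cost at most a given rational number is NP-complete.

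The proof is in Appendix A. Combining the theorems gives the threshold.

***Corollary 1:*** Assume P ≠ NP, and consider the rational instances of Section III that have one generator or a free start. Those with $\theta\le\theta_0$ can be solved exactly in polynomial time if and only if $\theta_0\le1$.

***Remark 1:*** All numbers in the optimization instances of Theorem 2 come from a fixed finite set, so pseudopolynomial exact algorithms are excluded as well. The cost gap in the reduction can be exponentially small, and we make no claim about approximation.

***Remark 2:*** The construction uses a generator that stays at its ramping limit while the battery touches an energy limit. A deviation in the incoming energy then forces a proportional deviation in the outgoing energy. Combined with the kink of $f_\eta$, this yields a *fold*, which maps $y$ to $|y|$. Run backward in time, a fold offers a free choice of sign. A second pattern, the *adder*, adds a long rational number whose digits are spelled out by the load.

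## V. CASE STUDIES

Both examples use an initially full battery with $\eta=1/2$, $0\le e\le2$, and $P^\pm=2$. In $\mathbf P'$, it can absorb one unit of power without storing anything, by taking $s^+=2$ and $s^-=1$.

*Example 1 (any ratio above one).* Let $R\ge2$. Take one generator with $C(p)=p^2$, range $[0,R+1]$, ramping limits $R$, and $p_0=0$. The load $D=(0,R+1,R-1)$ satisfies (2), and $\theta=1+1/R$.

In $\mathbf P$, the full battery forces $p_1=0$, so $s_2\le-1$. Refilling it in the last period forces $s_2=-1$ and $s_3=2$. The only feasible output is therefore $(0,R,R+1)$.

In $\mathbf P'$, the output $(1,R+1,R-1)$ is feasible and is cheaper by $2R-2$. Every relaxed optimum thus charges and discharges simultaneously, contrary to [1, Theorem 1]. The proof there infers that generators whose output cannot be reduced are at their lower limits. Here the output $p_1=1$ is held up by the next ramp instead.

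*Example 2 (the initial condition).* Take two generators with costs $p^2$ and $p^2+10p$, ranges $[0,2]$, ramping limits $1$, and initial outputs $(0,2)$. For $D=(1,2)$, we have $\theta=1$.

In $\mathbf P$ the battery must stay idle. The optimal outputs are $(0,1)$ and then $(1,1)$, at cost $23$. In $\mathbf P'$, the outputs $(1,1)$ and then $(2,0)$ cost $16$. Hence the free start in Theorem 1 cannot simply be dropped when $N\ge2$.

## VI. CONCLUSIONS

For the single-bus model with increasing costs, and with one generator or a free start, ramp ratio one separates an exact convex relaxation from an NP-hard problem. The hardness already appears for two fixed devices and finitely many load levels. The construction chooses the ramping limit and battery size, and they are small compared with the generator's range. The complexity for arbitrary prescribed ratings remains open.

## APPENDIX A
## PROOF OF THEOREM 2

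Once the sign of each $s_t$ is chosen, $\mathbf P$ is a convex quadratic program. The decision problem is therefore in NP. For hardness we reduce from PARTITION.

Constants, including those in $O(\cdot)$, never depend on the PARTITION instance. The symbol $\gamma$ denotes a positive rational constant, which is decreased finitely many times. We write $f=f_\eta$.

### A. Units and Pieces

Let $p^\circ$ be the midpoint of the generator's range, so that $C_1'(p^\circ)>0$. Measure power and energy in a rational unit $U$, and measure output and load from $p^\circ$. Up to a positive factor and an additive constant, the cost and range become
$$p+ap^2,\qquad |2ap|\le\varepsilon_0,$$
where $a=a_1U/C_1'(p^\circ)$ and $\varepsilon_0=a_1(p^{\max}-p^{\min})/C_1'(p^\circ)$. We can make $a$ arbitrarily small without changing $\varepsilon_0$.

The generator has $p_0=0$ and ramping limit $R$. After a shift of the energy origin, the battery satisfies
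$$-H\le e_t\le H,\qquad e_0=0,\qquad -H/k_0\le s_t\le2H/\eta.$$
The integers $R,H,k_0$ are chosen below.

*Reversal* means reversing the order of the periods and replacing $e$ by $-e$, while keeping the powers and loads. It preserves the cost and the constraints within any stretch of periods.

We specify a load through a *nominal schedule*: the load is the nominal output minus the nominal battery power. We use the following pieces and their reversals.

- The *segment* $S(k,l)$ has $k+l$ periods. Its nominal output starts at an integer level and drops by $R$ at each step. The battery power is $-H/k$ in the first $k$ periods and $H/(\eta l)$ in the rest. The nominal energy thus goes from $0$ to $-H$ and back to $0$.
- The segment $S^+(k)$ is $S(k,1)$ followed by one period in which the output drops by $R$ again and the battery power is zero.
- An *idle stretch* has zero nominal battery power and energy. Its outputs are integers that move monotonically between two levels, by at most one per period.

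Adjacent pieces have equal nominal outputs where they meet. A *module* is a sequence of pieces that starts and ends with an idle period at level zero. A schedule for a module satisfies the constraints within it, with arbitrary entry energy $y$ and exit energy $z$ in $[-H,H]$. Its cost is denoted by $J$.

### B. An Inequality for Each Piece

Fix a reference schedule $(\hat p,\hat s,\hat e)$ for a piece. For any other schedule with the same load, put $x_t=p_t-\hat p_t=s_t-\hat s_t$, and let $c_t=1+2a\hat p_t$. The cost difference is
$$\sum_t c_tx_t+a\sum_t x_t^2.\tag{5}$$
Let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the values of $e-\hat e$ at entry and exit. We say that the schedule obeys *prices* $(\nu,\nu')$ and *gain* $G$ if
$$\sum_t c_tx_t-\nu'\xi_{\rm out}+\nu\xi_{\rm in}\ \ge\ \gamma\,|\xi_{\rm out}-G\xi_{\rm in}|.\tag{6}$$
The left side is called the *excess*. Excesses add along consecutive pieces whose prices agree where they meet. Reversal turns (6) into the same inequality with prices $(\nu',\nu)$ and gain $1/G$, after adjusting $\gamma$.

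On a segment, the reference will always drop by exactly $R$ at each step, be empty after period $k$, and have battery powers of the nominal signs. Define $\varphi_t=1$ for $t\le k$ and $\varphi_t=\eta$ in the nominal charging periods. In the last period of $S^+(k)$, set $\varphi_t=\eta$ if $x_t>0$ and $\varphi_t=1$ otherwise. Concavity gives
$$f(\hat s_t+x_t)-f(\hat s_t)\le\varphi_tx_t.\tag{7}$$
Put
$$\Phi=\sum_{t>k}\varphi_t,\qquad g=\sum_t c_t-k\nu-\Phi\nu',\qquad u=x_{k+1}.$$

***Lemma 1:*** Let $\kappa>0$. The following statements hold with $\gamma$ depending only on $\kappa$, $\eta$, and the segment lengths.

(a) On an idle stretch with idle reference, if $\eta\nu+\kappa\le c_t\le\nu-\kappa$, then (6) holds with $\nu'=\nu$ and $G=1$.

For a segment, assume that $\nu\ge\kappa$, that $\nu-c_t\ge\kappa$ for $t\le k$, and that $c_t-\varphi_t\nu'\ge\kappa$ for $t>k$. Assume also that either $\nu'\ge\kappa$ or (7) is an equality for all $t>k$.

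(b) If $g=0$ and $\nu-\nu'\ge\kappa$, then (6) holds with $G=-\Phi/k$. The excess is zero if $x$ is constant, (7) is always an equality, and the battery is empty after period $k$.

(c) If $g\ge\kappa$, $\nu=\nu'$, and $u\ge0$, then (6) holds with $G=1$.

In (a) and (c), the excess is zero when $x=0$.

*Proof:* Part (a) follows by summing $c_tx_t-\nu f(x_t)\ge\kappa|x_t|\ge\kappa|f(x_t)|$.

On a segment, the ramping limit makes $x_t$ nondecreasing. The energy deviation $\xi_k$ after period $k$ is nonnegative. Let $\zeta,\zeta'\ge0$ be the total slacks of (7) over $t\le k$ and $t>k$, so that
$$\xi_k-\xi_{\rm in}=\sum_{t\le k}x_t-\zeta,\qquad \xi_{\rm out}-\xi_k=\sum_{t>k}\varphi_tx_t-\zeta'.$$
Substitution shows that the excess equals
$$\sum_{t\le k}(\nu-c_t)(u-x_t)+\sum_{t>k}(c_t-\varphi_t\nu')(x_t-u)+\nu\zeta+\nu'\zeta'+(\nu-\nu')\xi_k+gu.\tag{8}$$
Set $r=\xi_k-\xi_{\rm in}-ku$ and $r'=\xi_{\rm out}-\xi_k-\Phi u$. The first four terms of (8) sum to at least $\kappa(|r|+|r'|)$. Parts (b) and (c) now follow, respectively, from
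$$\xi_{\rm out}+\tfrac{\Phi}{k}\xi_{\rm in}=r'-\tfrac{\Phi}{k}r+\left(1+\tfrac{\Phi}{k}\right)\xi_k,\qquad \xi_{\rm out}-\xi_{\rm in}=r+r'+(k+\Phi)u.$$
The cases of zero excess are immediate from (8) and the definition. ∎

### C. Choice of Constants

The constants are fixed in the following order.

*Step 1.* Choose positive integers $k_0,l_0$ with
$$(1+\eta)k_0=2\eta^2l_0.\tag{9}$$
Choose an integer $m>k_0$ so large that
$$V^*=\frac{(1-\eta)l_0m-k_0-\eta l_0}{2\eta^2l_0}>0.$$
Define
$$\nu^*=1+\frac{1+\eta V^*}{m},\qquad \omega^*=\nu^*+\frac{(1-\eta)V^*}{2m}.$$
Using (9), we obtain $k_0\omega^*+\eta l_0\nu^*=k_0+l_0$. Since $\omega^*>\nu^*>1$, this implies $1<\nu^*<1/\eta$.

*Step 2.* Choose a rational $\mu^*\in(1,\nu^*)$. Choose a rational $\varepsilon\in(0,\varepsilon_0/3)$ so small that
$$\eta\nu+\varepsilon\le c\le\mu-\varepsilon\le\nu-2\varepsilon\tag{10}$$
whenever $|c-1|\le3\varepsilon$, $|\nu-\nu^*|\le\varepsilon$, and $|\mu-\mu^*|\le\varepsilon$.

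Take positive integers $k_1>k_0$ and $l_1$ with $k_1(\nu^*-1)=l_1(1-\eta\mu^*)$. For an integer $q\ge2$, put
$$\bar k=qk_1,\qquad \bar l=ql_1,\qquad \bar l'=(q+1)l_1,\qquad \rho=\frac{q}{q+1},$$
$$F(\nu,\mu)=\frac{\bar k\nu+\eta\bar l\mu}{\bar k+\bar l},\qquad \tilde F(\nu,\mu)=\frac{\bar k\nu+\eta\bar l'\mu}{\bar k+\bar l'}.$$
Then $F(\nu^*,\mu^*)=1$. Fix $q$ so large that $|\tilde F(\nu^*,\mu^*)-1|\le\varepsilon$.

*Step 3.* The schedules constructed below differ from the nominal ones by amounts bounded in terms of Steps 1 and 2 alone. The same is true of the integer load adjustments in Lemma 3. On the other hand, every nonzero nominal battery power, and every nonzero slack in a nominal battery constraint, is proportional to $H$.

Choose $H$ so large that these deviations change no such sign and exhaust no such slack. Also make all nominal battery powers integers. Then choose an integer $R$ with
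$$R+3H/\eta\le\theta_0R,$$
and so large that these deviations respect the ramping limit wherever the nominal output changes by at most one.

All loads are then integers, and their ramp ratio is at most $\theta_0$. To verify the ramping and battery constraints for our schedules, it suffices to check those that are nominally tight.

*Step 4.* Finally, take $a$ small enough for the finitely many requirements in Lemmas 2 and 3. They ensure that every load and constructed output $v$ satisfies $|2av|\le3\varepsilon$. We let $\mathcal D$ be the set of integers in the generator's range.

### D. The Fold

***Lemma 2:*** There are a module, a rational $K$, and rational $\nu_{\rm in},\nu_{\rm out}$ within $\varepsilon$ of $\nu^*$, with the following properties.

(i) Every schedule satisfies
$$J\ge K+\nu_{\rm out}z-\nu_{\rm in}y+\gamma\min_{\sigma=\pm1}|z-\sigma y|.$$

(ii) For $|y|\le1$, there is a schedule with $z=|y|$, zero output in the first and last periods, and
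$$J\le K+\nu_{\rm out}z-\nu_{\rm in}y+O(y^2).$$

*Proof:* After one idle period at level zero, place three segments:
$$\mathrm I=S(m,1),\qquad \mathrm{II}=\text{the reversal of }S^+(2m),\qquad \mathrm{III}=S(k_0,l_0).$$
Finish with an idle stretch back to level zero. Use the nominal schedule as the reference, and let $K$ be its cost.

Write $c_{\rm I},c_{\rm II},c_{\rm III}$ for the sums of $c_t$ over the segments. Define $\nu_{\rm in},\nu_{\rm out},\omega,V$ by
$$\begin{aligned}c_{\rm I}&=m\nu_{\rm in}-\eta V, & c_{\rm II}&=2m\nu_{\rm out}-2\eta V,\\ c_{\rm III}&=k_0\omega+\eta l_0\nu_{\rm out}, & c_{\rm II}&=2m\omega-(1+\eta)V.\end{aligned}\tag{11}$$
Eliminating $\omega$ and $\nu_{\rm out}$ leaves a positive coefficient of $V$, so the system is nonsingular. When all $c_t=1$, its solution is $(\nu^*,\nu^*,\omega^*,V^*)$. For small $a$, therefore, $V>0$, $\omega>\nu_{\rm out}$, both $\nu_{\rm in}$ and $\nu_{\rm out}$ are within $\varepsilon$ of $\nu^*$, and $|c_t-1|\le3\varepsilon$.

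(i) Segment I, and segment II read in reverse, will have the negative exit price $-V$. We must therefore check equality in (7) for $t>k$. In either segment,
$$0\le\xi_k\le\xi_{\rm in}+ku\le H+ku.$$
The power $H/\eta+u$ in its charging period is thus positive, which gives equality there. In the extra period of segment II, equality holds by the definition of its slope. Call this slope $\varphi$.

By (10) and (11), Lemma 1 gives the following prices and gains, in forward time.

| Segment | Case $\varphi=\eta$ | Case $\varphi=1$ |
|---|---|---|
| I | $(\nu_{\rm in},-V)$, gain $-\eta/m$ | $(\nu_{\rm in},-V)$, gain $-\eta/m$ |
| II | $(-V,\nu_{\rm out})$, gain $-m/\eta$ | $(-V,\omega)$, gain $-2m/(1+\eta)$ |
| III | $(\nu_{\rm out},\nu_{\rm out})$, gain $1$ | $(\omega,\nu_{\rm out})$, gain $-\eta l_0/k_0$ |

All entries use part (b), except segment III in the case $\varphi=\eta$, which uses part (c). There $g=k_0(\omega-\nu_{\rm out})>0$, and $u\ge x_{k_0}\ge0$ because the reference discharges at the power limit. The idle stretches are covered by part (a).

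In each column the prices match. The product of the gains is $1$ in the first case and, by (9), $-1$ in the second. Adding the inequalities (6), and using (5) and the triangle inequality, proves (i).

(ii) Leave the battery idle on the idle stretches, and shift the output on each segment by a constant:
$$(x_{\rm I},x_{\rm II},x_{\rm III})=\begin{cases}\left(-\dfrac ym,\ \dfrac{y}{2m},\ 0\right),&y>0,\\[2mm]\left(-\dfrac ym,\ \dfrac{\eta y}{m(1+\eta)},\ -\dfrac{2\eta y}{k_0(1+\eta)}\right),&y\le0.\end{cases}$$
The ramps within the segments are unchanged. The battery becomes exactly empty in I and exactly full in II. In III its lowest energy is $-H+\max\{y,0\}$, and the discharge limit holds since $x_{\rm III}\ge0$. The schedule is thus feasible, and (9) gives $z=|y|$. Every excess is zero by Lemma 1, and the quadratic term in (5) is $O(y^2)$. ∎

For example, $\eta=1/2$ permits $(k_0,l_0,m)=(1,3,2)$, which gives $V^*=1/3$, $\nu^*=19/12$, and $\omega^*=13/8$.

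### E. The Adder

***Lemma 3:*** Let $\nu\in\{\nu_{\rm in},\nu_{\rm out}\}$, let $L\ge2$ be an integer, and let $A\in2q^{1-L}\mathbb Z$ satisfy $|A|\le1$. In time polynomial in $L$, one can compute a module of $O(L)$ periods and a rational $K$ with the following properties.

(i) Every schedule satisfies
$$J\ge K+\nu(z-y)+\gamma\rho^L|z-y-A|.$$

(ii) If $z=y+A$ and $|y|,|z|\le1$, there is a schedule with these end energies, zero output in the first and last periods, and
$$J\le K+\nu(z-y)+O\big((y+z)^2\big).$$

*Proof:* We construct a first half whose reference energy goes from $-A/2$ to $0$. The second half is its reversal.

*Digits.* We select digits by congruences, as in rational base numeration [13]. Set
$$\hat y_0=-A/2,\qquad \hat y_i=\rho(\hat y_{i-1}+d_i).$$
For $1\le i<L$, suppose that $\hat y_{i-1}\in q^{i-L}\mathbb Z$. Since $q$ and $q+1$ are coprime, there is a $d_i\in\{0,\dots,q\}$ for which $q+1$ divides $q^{L-i}(\hat y_{i-1}+d_i)$. Then $\hat y_i\in q^{i+1-L}\mathbb Z$. Also $|\hat y_i|\le q^2$ by induction, because $\rho(q^2+q)=q^2$.

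Thus $\hat y_{L-1}$ is an integer. Taking $d_L=-\hat y_{L-1}$ gives $\hat y_L=0$. All digits have absolute value at most $q^2$.

*Stages.* Stage $i$ consists of $S(\bar k,\bar l)$, with its first load reduced by $d_i$, followed by the reversal of $S(\bar k,\bar l')$. Idle stretches connect the two segments to each other and to level zero at both ends.

The reference is idle on the idle stretches. On the two segments, it shifts the nominal output by
$$u_i=-(\hat y_{i-1}+d_i)/\bar k\qquad\text{and}\qquad-\rho u_i,$$
respectively. The battery enters with $\hat y_{i-1}$, becomes exactly empty, and leaves the first segment with $\eta\bar l u_i$. It then becomes exactly full and leaves the second segment with $-\bar k\rho u_i=\hat y_i$. None of this depends on the levels of the segments.

*Levels and prices.* Raising a segment's level by one raises its mean marginal cost, the average of $c_t$, by $2a$. We use this freedom to keep the prices near $\nu^*$ and $\mu^*$. Start from $\nu_0=\nu$, and suppose that $|\nu_{i-1}-\nu^*|\le\varepsilon$.

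Choose the integer level of the first segment so that its mean marginal cost $\bar c$ is within $a$ of $F(\nu_{i-1},\mu^*)$. Define $\mu_i$ by $F(\nu_{i-1},\mu_i)=\bar c$.

Next, choose the level of the second segment so that its mean marginal cost $\tilde c$ is within $a$ of $\tilde F(\nu^*,\mu_i)$. Define $\nu_i$ by $\tilde F(\nu_i,\mu_i)=\tilde c$. Then
$$|\mu_i-\mu^*|\le\frac{a(\bar k+\bar l)}{\eta\bar l},\qquad|\nu_i-\nu^*|\le\frac{a(\bar k+\bar l')}{\bar k}.$$
For small $a$, independently of $i$ and $L$, both bounds are at most $\varepsilon$.

The two means are within $2\varepsilon+a$ of one. Outputs and loads within a segment differ by amounts bounded independently of $a$. Hence, for small $a$, all outputs and loads $v$ satisfy $|2av|\le3\varepsilon$, including those on the idle stretches. In particular, each stage has bounded length. The recursions are affine with fixed rational coefficients, apart from the rounding of the levels, so they can be evaluated exactly in polynomial time.

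*Cost.* The definitions of $\mu_i$ and $\nu_i$ say precisely that $g=0$ on each segment. By (10), Lemma 1(a) and (b) apply to all pieces. The prices in stage $i$ are successively $\nu_{i-1},\mu_i,\nu_i$. The two segments have gains $-\eta\bar l/\bar k$ and $-\bar k/(\eta\bar l')$, whose product is $\rho<1$. Products of gains over consecutive pieces are therefore uniformly bounded.

Let $\hat J$ be the reference cost of one half, and let $h$ be the actual energy between the halves. Adding (6) over the first half and using (5) gives
$$J_1\ge\hat J+\nu_Lh-\nu(y+A/2)+\gamma\,|h-\rho^L(y+A/2)|.$$
By reversal, the second half satisfies
$$J_2\ge\hat J-\nu_Lh+\nu(z-A/2)+\gamma\,|h-\rho^L(z-A/2)|.$$
Their sum proves (i), with $K=2\hat J-\nu A$.

For (ii), put $\Delta=y+A/2=z-A/2=(y+z)/2$. Keep the digits and levels fixed. In the first half, use the stage shifts above with each $\hat y_i$ replaced by $\hat y_i+\rho^i\Delta$. In the second half, read in reverse, replace it by $\hat y_i-\rho^i\Delta$. The halves meet at energy $\rho^L\Delta$.

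The nominally tight constraints remain tight, so the schedule is feasible and every excess is zero. The deviations from the reference are $O(\rho^i|\Delta|)$ in stage $i$. The quadratic term in (5) is therefore $O(\Delta^2)$. ∎

### F. The Reduction

Given $w_1,\dots,w_n$, let $W=1+\sum_jw_j$ and $\delta=2q^{1-L}$. The integer $L$ is chosen below and will satisfy $2\delta W\le1$.

For item $j$, form a block of three modules: a reversed fold, an adder with $A=\delta w_j$ and price $\nu_{\rm in}$, and a fold. Between consecutive blocks, place an adder with $A=-2\delta W$. Before the first block and after the last, place an adder with $A=-\delta W$. The adders outside the blocks use the price $\nu_{\rm out}$.

The prices agree at every junction, and $e_0=e_T=0$. All price terms therefore cancel when the module costs are added. Let $K_{\rm tot}$ be the sum of the constants $K$.

*Feasibility.* Run the reference schedule of each module. Use its first, nominally idle, period to correct the entry energy, and use the last period of the horizon to return to zero. Each correction changes the energy by at most one, so it is admissible by Step 3. Thus every instance is feasible.

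*No partition exists.* Consider any feasible schedule. Define the error of an adder as $|z-y-A|$, and that of a fold or reversed fold as $\min_{\sigma=\pm1}|z-\sigma y|$. Following the energy from $e_0=0$ to $e_T=0$ shows that the total error is at least the absolute value of some signed sum of the adder amounts. This signed sum has the form
$$\delta\Big(\sum_j\chi_jw_j+bW\Big),\qquad\chi_j=\pm1,\quad b\in\mathbb Z.$$
Since $0<|\sum_j\chi_jw_j|<W$, the integer in parentheses is nonzero. Lemmas 2(i) and 3(i) give
$$J\ge K_{\rm tot}+\gamma\rho^L\delta.\tag{12}$$

*A partition exists.* Let $\sum_j\chi_jw_j=0$, and define
$$\sigma_j=(-1)^j\chi_j,\qquad r_1=W,\qquad r_{j+1}=2W-r_j-\sigma_jw_j.$$
Induction gives $(-1)^j(r_j-W)=\sum_{i<j}\chi_iw_i$. Hence $w_j\le r_j\le2W-w_j$ for $j\le n$, and $r_{n+1}=W$.

Enter block $j$ with energy $-\delta r_j$. The reversal of Lemma 2(ii) lets the first module exit with $\sigma_j\delta r_j$. The adder and the fold then produce
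$$\delta|\sigma_jr_j+w_j|=\delta(r_j+\sigma_jw_j)=\delta(2W-r_{j+1}).$$
The next adder produces $-\delta r_{j+1}$ if $j<n$, and zero if $j=n$.

All junction energies have absolute value at most $2\delta W\le1$. The outputs on both sides of every junction are zero, so the module schedules form a feasible schedule of $\mathbf P$. For a constant $\Lambda$, its cost satisfies
$$J\le K_{\rm tot}+\Lambda n\delta^2W^2.\tag{13}$$

*Separation.* Since $q\ge2$,
$$\frac{\rho^L}{\delta}=\frac1{2q}\left(\frac{q^2}{q+1}\right)^L\ge\frac{(4/3)^L}{2q}.$$
Some $L=O(\log(nW))$ therefore gives both $2\delta W\le1$ and $\Lambda n\delta W^2\le\gamma\rho^L/2$. By (12) and (13), a partition exists if and only if the optimal cost is at most $K_{\rm tot}+\gamma\rho^L\delta/2$.

The load sequence has length $O(n\log(nW))$, and both it and this cost bound are computable in polynomial time. The devices and $\mathcal D$ were fixed beforehand. Finally, the constructed schedules satisfy (1c) at $t=1$, and the lower bound does not use that constraint. The reduction thus works with or without a free start. ∎
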